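# How far can the reach curve be forecast from misclassified grouped binary data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel of $k$ persons is observed on $n$ occasions. Each binary response is independently misclassified, with known false-positive and false-negative levels $\varepsilon_0,\varepsilon_1\le 1/4$. The reach is the population fraction with at least one true success in $N$ occasions. We ask when it can be estimated if the mixing distribution is only known to lie in a fixed contamination neighbourhood of a beta law. As $k,N\to\infty$, uniformly consistent estimation is possible if and only if
$$N=o\big(\min\{n^2,\ n\ln k,\ (n\ln^3k/\varepsilon_0)^{1/2}\}\big).$$
For $n/\ln k\to\infty$, we characterize the exact polynomial rate by an extremal problem for subharmonic functions. If, in addition, $N/(n(1-\varepsilon_0-\varepsilon_1))\to t\in[2,\infty)$ and $n\varepsilon_0/\ln k\to\rho\le1/(\pi^2+4)$, the minimax root mean square error is
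$$k^{-1/t+o(1)}\exp\{n\varepsilon_0(t-\pi\cot(\pi/t))\}.$$
This formula fails for every larger $\rho$. We also give ranges in which inversion of the misclassification matrix does, and does not, attain the optimal exponent.

## 1 Introduction

Pashkevich and Kharin (2004) studied beta-mixed models of grouped binary data with misclassified responses. They showed that small distortions seriously bias the classical estimators, and they proposed corrections. One of these filters the empirical frequencies through the inverse of the distortion matrix. Their main application was the reach curve of a television audience.

Under an exact beta law, the whole reach curve depends on two parameters and can be extrapolated indefinitely. If a small part of the audience follows some other law, the extrapolation has to be supported by the data. It is natural to ask how far the data support it, and how much of that range misclassification destroys. To our knowledge, this question has not been considered.

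Two lines of earlier work are closest. The first is the prediction of unseen species from error-free samples (Good and Toulmin 1956). Orlitsky, Suresh and Wu (2016) proved that the feasible extrapolation ratio is logarithmic in the sample size. Polyanskiy and Wu (2019) found the error exponent $\min\{1/2,1/t\}$, where $t$ is the ratio of the total to the observed sample size. Estimation of the mixing law itself from error-free binomial counts is treated by Vinayak et al. (2019) and Lee and Kennedy (2026).

The second line is noisy population recovery, in which the probability of the all-zero string is estimated from strings of length $n$ with flipped bits. For a fixed symmetric flip probability and accuracy $r$, Polyanskiy, Suresh and Wu (2017) obtained the sample complexity $\exp\{\Theta(n^{1/3}\ln^{2/3}(1/r))\}$; see also De, O'Donnell and Servedio (2017). These results concern arbitrary laws on strings, involve no extrapolation, and determine the exponent up to a constant factor.

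This paper treats extrapolation and misclassification together. Both earlier phenomena reappear, at $\varepsilon_0=0$ and at $N=n$ respectively. Their interaction is determined up to constants for the horizon, and exactly for the exponent when $n/\ln k\to\infty$.

Section 2 states the model. Section 3 finds the forecasting horizon, Section 4 gives the exact exponent, and Section 5 evaluates the filter. Section 6 gives a numerical illustration and Section 7 concludes. All proofs are in the Mathematical Appendix.

## 2 Mathematical model and research problems

Consider $k\ge3$ clusters under the following assumptions.

**A1.** The success probabilities $p_1,\dots,p_k$ are independent, with a common law $G$ from the class
$$\mathcal G=\{(1-\eta)\,\mathrm{Beta}(\alpha,\beta)+\eta Q:\ Q\text{ is a probability law on }[0,1]\}.$$
Here $\alpha,\beta>0$ and $\eta\in(0,1]$ are fixed and may be known.

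**A2.** Given the $p_i$, each cluster produces $n$ independent Bernoulli$(p_i)$ responses. Independently, each zero is recorded as one with probability $\varepsilon_0$, and each one as zero with probability $\varepsilon_1$. The levels $\varepsilon_0,\varepsilon_1\in[0,1/4]$ are known.

Put
$$L=\ln k,\qquad \delta=1-\varepsilon_0-\varepsilon_1,\qquad \sigma^2=\varepsilon_0(1-\varepsilon_0)/\delta^2,\qquad q(p)=\varepsilon_0+\delta p.$$
The recorded sums $x_i$ are sufficient, and $x_i\mid p_i\sim\mathrm{Bin}(n,q(p_i))$. The true reach of $N$ occasions of the same type, and its minimax error, are
$$R_N(G)=1-\int(1-p)^N\,dG(p),\qquad r=\inf_{\hat R}\sup_{G\in\mathcal G}\big(E\{(\hat R-R_N(G))^2\}\big)^{1/2}.$$
We address three problems:

(i) For which $N$ does $r\to0$?

(ii) What is the exact cost of misclassification in the rate of convergence?

(iii) When is filtering optimal?

**The filter.** Let $W=(w_{xs})$ contain the probabilities that a true sum $s$ is recorded as $x$. The filtered frequencies of Pashkevich and Kharin are $\hat P^0=W^{-1}\hat P$, where $\hat P$ is the empirical law of the $x_i$. For a polynomial $\Pi(p)=\sum_{j\le n}a_jp^j$, they give the unbiased estimator
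$$\hat\Pi=\sum_{s=0}^n\hat P^0_s\sum_ja_j\binom sj\Big/\binom nj\tag{1}$$
of $\int\Pi\,dG$.

## 3 The forecasting horizon

Define $\ell=\min\{n,L\}$ and
$$H=\min\{n\ell,\ (n\ell^3/\varepsilon_0)^{1/2}\}=\min\{n^2,\ nL,\ (nL^3/\varepsilon_0)^{1/2}\},$$
with $1/0=\infty$. Let $T_j$ be the Chebyshev polynomials, and let $S$ be a sum of $N$ independent uniform signs. We use the approximation of Newman and Rivlin (1976), in the probabilistic form of Sachdeva and Vishnoi (2014):
$$\Pi_N(p)=E\{T_{|S|}(1-p)\,\mathbf 1(|S|\le m)\},\qquad m=\lfloor\sqrt H/25\rfloor .$$

**Theorem 1** *Under A1 and A2, there are positive absolute constants $c,C,C_1$ such that the following hold.*

*(a) For all $n,N\ge1$ and every law $G$, the estimator $1-\hat\Pi_N$ has root mean square error at most $2e^{-cH/N}+2k^{-1/4}$.*

*(b) If $N\ge C_1H/\ell$, then $c\,\eta\,e^{-CH/N}\le r\le Ce^{-cH/N}$.*

*(c) If $k,N\to\infty$, with $n,\varepsilon_0,\varepsilon_1$ varying arbitrarily, then $r\to0$ if and only if $N/H\to0$.*

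The two kinds of error play different roles. False negatives do not affect the order of the horizon. False positives do not affect it while $n\varepsilon_0\le\ln k$. Beyond that point, for given $k$ and $\varepsilon_0$, the horizon grows only as $\sqrt n$, and it eventually falls inside the observation window. Indeed, for $k,n\to\infty$, the reach of the $n$ observed occasions is uniformly consistently estimable exactly when $n\varepsilon_0=o(\ln^3k)$.

## 4 The exact cost of misclassification

**Asymptotic setting.** From now on we also assume the following.

**A3.** As $k\to\infty$, we have $n/L\to\infty$ and
$$t_k=\frac N{n\delta}\to t,\qquad v_k=\frac{N^2\sigma^2}{nL}\to v,$$
where $t,v\in[0,\infty)$ are not both zero.

The case $t>0$ corresponds to $N\asymp n$ and $\varepsilon_0=O(L/n)$. The case $t=0$ includes a fixed $\varepsilon_0>0$ with $N\asymp\sqrt{nL}$.

Let $\mathbb C_+=\{\operatorname{Re}z>0\}$ and $D_t=\{z:t|z|^2<2\operatorname{Re}z\}$. Call a subharmonic function $u$ on $\mathbb C_+$ *admissible* if
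$$u\le0\ \text{ on }\mathbb C_+,\qquad u(z)\le\tfrac12(v|z|^2-1)\ \text{ on }D_t.\tag{2}$$
There is a largest admissible function $u_{t,v}$. We put $\kappa(t,v)=-u_{t,v}(1)$.

**A robust estimator of the whole curve.** Let $\hat G$ be a measurable minimizer, over all laws $G$ on $[0,1]$, of
$$\int_{|\zeta-\delta|<\delta}\Big|\sum_s\hat P^0_s(1-\zeta)^s-\int(1-\zeta p)^n\,dG\Big|^2e^{-(1+1/L)n\sigma^2|\zeta|^2}\,dA(\zeta),\tag{3}$$
where $dA$ is area. This is a convex quadratic problem in the first $n$ moments of $G$. It does not involve $N,\alpha,\beta$ or $\eta$.

**Theorem 2** *Under A1–A3, $\kappa(t,v)>0$ and $r=k^{-\kappa(t,v)+o(1)}$. The estimator $R_N(\hat G)$ attains this rate uniformly over all laws $G$.*

**Closed form.** For $t>0$, put $\rho=v/t^2=\lim n\varepsilon_0/L$ and
$$\psi(t)=\begin{cases}t^2,&0<t\le2,\\ t^2-\pi t\cot(\pi/t),&t\ge2.\end{cases}$$

**Theorem 3** *If $t>0$ and $\rho\le1/(\pi^2+4)$, then*
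$$\kappa(t,v)=\frac{1-\rho\,\psi(t)}{\max\{t,2\}}.\tag{4}$$
*If $t\ge2$ and $\rho>1/(\pi^2+4)$, then $\kappa(t,v)$ is strictly larger than the right-hand side of (4).*

In the range of (4), we therefore have
$$r=\big(k\,e^{-\psi(t)n\varepsilon_0}\big)^{-1/\max\{t,2\}+o(1)}.$$
The distorted panel has the same rate as an error-free panel of $ke^{-\psi(t)n\varepsilon_0}$ persons observed on $n\delta$ occasions. For $t\ge2$, the function $\psi(t)=2\sum_{j\ge1}(j^2-t^{-2})^{-1}$ decreases from $4$ to $\pi^2/3$.

## 5 Optimality of filtering

For $N\le n$, formula (1) with $\Pi(p)=(1-p)^N$ gives an unbiased estimator of the reach, which we call the *filter estimator*. For $N=n$ it equals $1-\hat P^0_0$. Note that $N\le n$ implies $t\le2$.

**Theorem 4** *Assume A1–A3, $N\le n$ and $v>0$. The maximal root mean square error of the filter estimator over $\mathcal G$ is $k^{-(1-v)/2+o(1)}$. This exponent is optimal if $v\le1/7$, and it is not optimal if $v>4/(\pi^2+4)$.*

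Thus filtering loses optimality well before it loses consistency. For $v>1$ its error diverges, while the error of $R_N(\hat G)$ still decreases as a power of $k$.

## 6 Application example

For men aged 50 and over, Pashkevich and Kharin report $k=2281$, $n=11$ and the likelihood estimate $\varepsilon_0=0.007$. Treating this level as known, the three terms in $H$ are about $121$, $85$ and $852$. The smallest term is the one that does not involve misclassification.

For the same panel, $n\varepsilon_0/L$ would reach $1/(\pi^2+4)$ at about $n=80$. The misclassification term in $H$ would become the smallest at about $n=1100$. These figures only indicate the regimes, since the constants in Theorem 1 are not optimized and Theorems 2–4 are asymptotic.

## 7 Conclusion

For known distortion levels and an approximately beta mixing law, we found the order of the horizon over which the reach can be forecast. Under A3 we found the exact error exponent, together with one estimator that attains it for each such $N$.

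The exact exponent for $n\asymp\ln k$ is not obtained here. Outside the explicit ranges of Theorems 3 and 4, the exponent is characterized by (2) but is not given in closed form.

## Mathematical Appendix

**Basic notation.** Write $b_x(q)=\binom nxq^x(1-q)^{n-x}$. For a signed measure $\mu$, put $P_\mu(x)=\int b_x(q(p))\,d\mu$, and let $\|\mu\|$ be the mass of $|\mu|$. The unit mass at $p$ is $\langle p\rangle$. Positive constants $c,C$ may change from line to line.

For a true response $B_j$ recorded as $\tilde B_j$, put $Y_j=(\tilde B_j-\varepsilon_0)/\delta$. Then $E\{Y_j\mid B_j\}=B_j$, and
$$E_pY_j=p,\qquad E_pY_j^2=\sigma^2+p(1-2\varepsilon_0)/\delta.$$
Consequently,
$$E_p|1-\zeta Y_j|^2\le1+\sigma^2|\zeta|^2\qquad\text{for }|\zeta-\delta|\le\delta.\tag{5}$$

Let $h_\Pi$ be the symmetric multi-affine function with $h_\Pi(p,\dots,p)=\Pi(p)$. Given a true sum $s$, the mean of $h_\Pi(Y_1,\dots,Y_n)$ is the inner sum in (1). Hence $\hat\Pi$ is the average of $h_\Pi$ over the clusters. Expanding in the orthogonal products of the $Y_j-p$ gives
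$$E_ph_\Pi^2=\sum_j\Big(\frac{\Pi^{(j)}(p)}{j!}\Big)^2\Big(\frac{q(1-q)}{\delta^2}\Big)^j\binom nj^{-1}.\tag{6}$$

The first lemma is the standard two-point bound; compare Polyanskiy and Wu (2019).

**Lemma 1** *Let $\mu$ be a signed measure of total mass zero and $Q$ a probability law, both on $[0,1]$. If $\vartheta>0$, $\vartheta|\mu|\le Q$ and $\vartheta^2\sum_xP_\mu(x)^2/P_Q(x)\le1/k$, then*
$$r\ge\tfrac14\eta\vartheta\,\Big|\int(1-p)^Nd\mu\Big|.$$

*Proof.* Both $G_0=(1-\eta)\mathrm{Beta}(\alpha,\beta)+\eta Q$ and $G_1=G_0+\eta\vartheta\mu$ lie in $\mathcal G$. The $\chi^2$-divergence of the sample law under $G_1$ from that under $G_0$ is at most $(1+1/k)^k-1\le e-1$. If an estimator has maximal error $r'$, the Cauchy–Schwarz inequality gives $|R_N(G_1)-R_N(G_0)|\le(2+\sqrt{e-1})\,r'\le4r'$. ∎

### Proof of Theorem 1

*(a)* The identity $(1-p)^N=E\,T_{|S|}(1-p)$ bounds the bias by $P\{|S|>m\}\le2e^{-H/(1250N)}$.

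To bound the variance, fix $p\in[0,1]$ and write $1-p=\cos\theta_0$. For complex $y$ with $|y-p|=d$, write $1-y=\cos(\theta+i\varphi)$. Then $|\Pi_N(y)|\le e^{m|\varphi|}$, and
$$d=2\Big|\sin\frac{\theta+\theta_0+i\varphi}2\Big|\,\Big|\sin\frac{\theta-\theta_0+i\varphi}2\Big|.$$
Both sine moduli are at least $|\varphi|/2$, and their sum is at least $|\sin\theta_0|\ge\sqrt p$. Thus $d\ge\varphi^2/2$ and $d\ge|\varphi|\sqrt p/2$.

For $1\le j\le m$, take $d=\max\{j^2/(2m^2),\,j\sqrt p/(2m)\}$. Then $m|\varphi|\le j$, and Cauchy's estimate gives $|\Pi_N^{(j)}(p)|/j!\le(e/d)^j$. We also have $q(1-q)/\delta^2\le4(\varepsilon_0+p)$ and $\binom nj\ge(n/j)^j$. So the $j$-th term of (6) is at most
$$\Big[16e^2\Big(\frac{\varepsilon_0m^4}{nj^3}+\frac{m^2}{nj}\Big)\Big]^j\le\Big(\frac L{6j}\Big)^{3j}+\Big(\frac L{2j}\Big)^j\le\frac{(L/2)^{3j}}{(3j)!}+\frac{(L/2)^j}{j!}.$$
Here we used $m^2/n\le L/25^2$ and $\varepsilon_0m^4/n\le L^3/25^4$. The term $j=0$ is at most $1$. Hence (6) is at most $2\sqrt k$, and the variance of the estimator is at most $2k^{-1/2}$.

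*(b)* The upper bound follows from (a), because $H/N\le L/C_1$.

The lower bound uses Chebyshev moment matching, as in Wu and Yang (2019). Put $a=1/(8e^2)$, $C_1=10/a$, and
$$m=\lceil\ell\rceil,\qquad M=a\big(\ell/n+\sqrt{\varepsilon_0\ell/n}\big),\qquad h=\frac{16m^2}{MN^2}+\frac2N.$$
Since $HM\ge a\ell^2$, we have $NM\ge10\ell$, and hence $h\le M$.

Let $l_0,\dots,l_m$ be the Lagrange basis for the nodes $y_j=h+M\sin^2(j\pi/(2m))$. Set
$$\mu=\langle0\rangle-\sum_jl_j(0)\langle y_j\rangle.$$
This measure is supported in $[0,2M]\subset[0,1]$ and annihilates all polynomials of degree at most $m$. The $l_j(0)$ alternate in sign, so
$$\sum_j|l_j(0)|=T_m(1+2h/M)\le e^{2m\sqrt{h/M}}\le e^{Nh/2}.$$
It follows that $\int(1-p)^Nd\mu\ge1-e^{-Nh/2}\ge1-e^{-1}$ and $\|\mu\|\le Ce^{CH/N}$.

Take $Q=\frac12(|\mu|/\|\mu\|+\langle M\rangle)$ and $\vartheta=1/(2\|\mu\|)$. If $\ell=n$, then $P_\mu=0$. Otherwise $\ell=L$. Put $q_*=q(M)$ and use the identity
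$$\sum_x\frac{b_x(q)b_x(q')}{b_x(q_*)}=\Big(1+\frac{(q-q_*)(q'-q_*)}{q_*(1-q_*)}\Big)^n.$$
On the support of $\mu$,
$$\frac{n(q-q_*)^2}{q_*(1-q_*)}\le4n\min\{M,M^2/\varepsilon_0\}\le8aL.$$
Integrate the identity against $\mu\otimes\mu$. The terms of order $j\le m$ vanish, and $\binom nj\le(en/j)^j$, so
$$\vartheta^2\sum_x\frac{P_\mu(x)^2}{P_Q(x)}\le\frac12\sum_{j>m}\Big(\frac{8eaL}j\Big)^j\le\frac12\sum_{j>m}e^{-j}\le\frac1k.$$
Lemma 1 proves (b).

*(c)* Sufficiency follows from (a). Conversely, suppose that $N\ge a'H$ along a subsequence, with $a'>0$. If $\ell\ge C_1/a'$, the condition of (b) holds. Otherwise, for large $k$, we have $H/\ell=n=\ell<C_1/a'$, and the condition holds because $N\to\infty$. Hence $r$ stays bounded away from zero along the subsequence. ∎

### Auxiliary facts for Theorems 2–4

We use three published results. The first two are in Ransford (1995, Sections 3.4 and 3.8).

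**(F1)** For subharmonic functions with a common upper bound, the upper semicontinuous regularization of their supremum, or of the upper limit of a sequence, is subharmonic (possibly $\equiv-\infty$). If $\limsup u_k\le A$ on an open set, then $u_k\le A+o(1)$ uniformly on its compact subsets.

**(F2)** A subharmonic function equals, at each point, its upper limit along any open segment ending at that point.

**(F3)** (Ohsawa and Takegoshi 1987.) If $\phi$ is subharmonic on the unit disc and $\phi(0)>-\infty$, there is a holomorphic $g$ with $g(0)=1$ and $\int|g|^2e^{-\phi}dA\le Ce^{-\phi(0)}$, where $C$ is absolute.

The constant $-1/2$ is admissible. By (F1), $u_{t,v}$ therefore exists and is at least $-1/2$.

**Lemma 2** *Fix $\gamma\in(0,1)$. For each $m\ge1$ there are a positive measure $\Gamma_m$ of mass at most $1$ on $[1-\gamma,1+\gamma]$, and a complex measure $\Lambda_m$ on $[-\gamma,\gamma]$ with $\|\Lambda_m\|\le C$, such that*
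$$\Big|e^{-y}-\int\Big(1-\frac y{ms}\Big)^md\Gamma_m(s)\Big|\le Ce^{-cm}\quad\text{if }|y|^2\le2(1-\gamma)m\operatorname{Re}y,\tag{7}$$
$$\Big|\Big(1-\frac ym\Big)^m-\int e^{-ye^{i\theta}}d\Lambda_m(\theta)\Big|\le\begin{cases}Ce^{-cm},&0\le y\le m,\\ Ce^{|y|-cm},&y\in\mathbb C.\end{cases}\tag{8}$$
*The constants depend only on $\gamma$.*

*Proof.* Put $m'=(1-\gamma)m$. Write $e^{-y}=\int_y^\infty(w-y)^me^{-w}dw/m!$, integrating along the segment from $y$ to $m'$ and then along the real axis. The hypothesis of (7) says that $|y-m'|\le m'$. Thus $|w-y|\le w$ for real $w\ge m'$. On the segment $w=y+s(m'-y)$, we have $|w-y|\le sm'$, $\operatorname{Re}w\ge sm'$ and $|dw|\le m'ds$.

The part of the path outside $[m',(1+\gamma)m]$ therefore contributes at most the probability that a Gamma$(m+1)$ variable lies outside that interval. This proves (7).

For (8), Cauchy's formula gives
$$\Big(1-\frac ym\Big)^m=\frac{m!\,e^m}{2\pi m^m}\int_{-\pi}^{\pi}e^{m(e^{i\theta}-1-i\theta)}e^{-ye^{i\theta}}d\theta.$$
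The prefactor is $O(\sqrt m)$, and $\int e^{-m(1-\cos\theta)}d\theta=O(m^{-1/2})$. Discard the range $|\theta|>\gamma$. There the integrand has modulus at most $e^{-m(1-\cos\gamma)}$ if $0\le y\le m$, and at most $e^{|y|-m(1-\cos\gamma)}$ in general. ∎

### Proof of Theorem 2

Write $u=u_{t,v}$. Assumption A3 implies $N/L\to\infty$, so $e^{-cn}$ and $e^{-cN}$ are smaller than every power of $k$. It also implies $H/N\ge cL$. Positivity of $\kappa$ will therefore follow from the rate formula and Theorem 1(a).

We use the variable $z=n\zeta/N$ and put
$$\Phi_\mu(z)=\int(1-Nzp/n)^n\,d\mu(p).$$
The disc in (3) becomes $D_{t_k}$, and $n\sigma^2|\zeta|^2=v_kL|z|^2$.

**Upper bound.** We use a modulus of continuity (Donoho and Liu 1991). Bounding such moduli by complex analysis goes back to Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). Let
$$\|\Phi\|_k^2=\int_{D_{t_k}}|\Phi(z)|^2k^{-v_k|z|^2}e^{-v_k|z|^2}dA(z),$$
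$$\omega_k=\sup\Big\{\Big|\int(1-p)^Nd\mu\Big|:\ \|\mu\|\le2,\ \|\Phi_\mu\|_k\le k^{-1/2}\Big\}.$$

The empirical function $\hat\Phi$ in (3) is the cluster average of $\prod_j(1-\zeta Y_j)$, and its mean is $\Phi_G$. By (5),
$$E\|\hat\Phi-\Phi_G\|_k^2\le\frac\pi k\min\{t_k^{-2},v_k^{-1}\}\le\frac Ck.$$
For $\mu=\hat G-G$, minimality gives $\|\Phi_\mu\|_k\le2\|\hat\Phi-\Phi_G\|_k$. The measure $\mu/\max\{1,\sqrt k\|\Phi_\mu\|_k\}$ is feasible for $\omega_k$. Hence the mean square error of $R_N(\hat G)$ is at most $C\omega_k^2$.

Choose feasible measures $\mu_k$ attaining at least $\omega_k/2$. The mean value inequality on small discs gives
$$|\Phi_{\mu_k}(z)|\le k^{(v|z|^2-1)/2+o(1)}$$
uniformly on compact subsets of $D_t$.

Put $F_k(z)=\int e^{-Nzp}d\mu_k$ and $u_k=L^{-1}\ln(|F_k|/2)$. The $u_k$ are subharmonic and nonpositive on $\mathbb C_+$. Fix $z\in D_t$. Since $N/n\le t_k$, formula (7) applies with $m=n$ and $y=Nzp$ when $\gamma$ is small and $k$ is large. It gives
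$$F_k(z)=\int\Phi_{\mu_k}(z/s)\,d\Gamma_n(s)+O(e^{-cn}).$$
Letting $k\to\infty$ and then $\gamma\to0$, we obtain $\limsup u_k(z)\le(v|z|^2-1)/2$. By (F1) and the maximality of $u$, it follows that $\limsup u_k\le u$ on $\mathbb C_+$.

Now (8), with $m=N$ and $y=Np$, gives
$$\omega_k\le C\max_{|\theta|\le\gamma}|F_k(e^{i\theta})|+O(e^{-cN}).$$
Upper semicontinuity of $u$ at $1$ and the last part of (F1) yield $\omega_k\le k^{u(1)+o(1)}$.

**Lower bound.** Fix a small $\gamma>0$. Constants may depend on $\gamma,t,v$, but not on $k$.

*Step 1: a holomorphic function.* The map $\tau(z)=(z+\gamma^2)/(1+\gamma z)$ sends the closed right half-plane, including $\infty$, onto the disc with diameter $[\gamma^2,1/\gamma]$. It sends the closure of $D_t$ into a compact subset of $D_t$. For $t>0$ this holds because $0<\tau(0)<\tau(2/t)<2/t$. Also, $|\tau(z)|\le|z|+\gamma^2$ when $\operatorname{Re}z\ge0$.

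Put $z_\gamma=\tau(1)$. Following the approximation idea of Demailly (1992), apply (F3) to $2Lu$, after mapping $(\mathbb C_+,z_\gamma)$ conformally to the unit disc and its centre. Multiply the resulting function by $k^{u(z_\gamma)}$. We obtain a holomorphic $g$ on $\mathbb C_+$ with
$$g(z_\gamma)=k^{u(z_\gamma)},\qquad\int_K|g|^2k^{-2u}dA\le C_K\quad\text{for each compact }K\subset\mathbb C_+.$$
By (2) and the mean value inequality, $|g|\le C_K$ on compact subsets of $\mathbb C_+$, and
$$|g(w)|\le C_K\,k^{(v(|w|+\gamma)^2-1)/2}\quad\text{on compact }K\subset D_t.\tag{9}$$
Averaging $g(w)$ with $\overline{g(\bar w)}$ preserves these pointwise properties and makes $g$ real on the real axis.

*Step 2: a signed measure.* Let $F(z)=4z(1+z)^{-2}g(\tau(z))$. It is holomorphic outside the closed disc with diameter $[-1/\gamma,-\gamma^2]$, and
$$F(0)=F(\infty)=0,\qquad F(1)=k^{u(z_\gamma)}\ge k^{-1/2}.$$
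Put $a=\gamma^2/4$ and enlarge the radius of this disc by $2a$. On the resulting circle, $|F|\le C$ and $\operatorname{Re}z\le-2a$. Thus $F$ is the Laplace transform of the real function
$$f(\lambda)=\frac1{2\pi i}\oint F(w)e^{w\lambda}dw,\qquad|f(\lambda)|\le Ce^{-2a\lambda}.$$
Let $\nu$ be $f(\lambda)\,d\lambda$ restricted to $[0,L/a]$, plus the atom at $0$ that makes its total mass zero. Then $\|\nu\|\le C$, and the Laplace transform of $\nu$ equals $F+O(1/k)$ on $\operatorname{Re}z\ge-a$.

We use Lemma 2 with a much smaller parameter $\gamma'$, fixed in Step 3. By (7) with $m=N$ and $y=\lambda$, for large $k$ there is $s\in[1-\gamma',1+\gamma']$ such that the image $\mu$ of $\nu$ under $p=\lambda/(Ns)$ satisfies
$$\int(1-p)^Nd\mu\ge\tfrac12k^{u(z_\gamma)}.\tag{10}$$
The support of $\mu$ lies in $[0,CL/N]\subset[0,1/2]$.

*Step 3: its binomial transform.* Let $D'_k=\{(1-2\varepsilon_0)t_k|z|^2\le2\operatorname{Re}z\}$. We claim that, for large $k$ and $z\in D'_k$,
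$$|\Phi_\mu(z)|\le C,\qquad|\Phi_\mu(z)|\le K_k(1+\sigma^2|\zeta|^2)^{n/2},\qquad K_k=k^{-1/2+C_0\gamma},\tag{11}$$
where $C_0>0$ depends only on $t$ and $v$.

The first bound holds because $|1-\zeta p|\le1$ for $z\in D'_k$ and $p\le1/2$.

For the second, put $Z=3/t$ if $t>0$. In that case $\varepsilon_0\to0$, so $D'_k$ converges to $\overline{D_t}\subset\{|z|<Z\}$. If $t=0$, put $Z=\sqrt{2/v}$. Then $(1+\sigma^2|\zeta|^2)^{n/2}\ge k^{1-o(1)}$ for $|z|\ge Z$, and there the second bound follows from the first.

In both cases it remains to treat $|z|\le Z$. By (8) with $m=n$ and $y=z\lambda/s=O(L)$,
$$\Phi_\mu(z)=\int F(ze^{i\theta}/s)\,d\Lambda_n(\theta)+O(1/k).$$
Here $\gamma'$ is chosen so small that, for large $k$, all points $z'=ze^{i\theta}/s$ satisfy $\operatorname{Re}z'\ge-a$ and $|\tau(z')|\le|z|+2\gamma$, with $\tau(z')$ in a fixed compact subset of $D_t$. This is possible by Step 1, since these points lie within $O(\gamma')+o(1)$ of $\overline{D_t}\cap\{|z|\le Z\}$.

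By (9), $|\Phi_\mu(z)|\le Ck^{(v(|z|+3\gamma)^2-1)/2}$. Since $(1+\sigma^2|\zeta|^2)^{n/2}=k^{v|z|^2/2+o(1)}$ for $|z|\le Z$, the claim follows with $C_0=3vZ+5v+1$.

*Step 4: the observed probabilities.* For $|w|\le1$, put $\zeta=\delta(1-w)/(1-\varepsilon_0+\varepsilon_0w)$. Then $z\in D'_k$, and
$$\sum_xP_\mu(x)w^x=(1-\varepsilon_0+\varepsilon_0w)^n\Phi_\mu(z).$$
We also have
$$1-\varepsilon_0+\varepsilon_0|w|^2=|1-\varepsilon_0+\varepsilon_0w|^2+\varepsilon_0(1-\varepsilon_0)|1-w|^2=|1-\varepsilon_0+\varepsilon_0w|^2(1+\sigma^2|\zeta|^2).$$
Together with (11) and $|1-w|\ge|\arg w|/\pi$, this gives
$$\Big|\sum_xP_\mu(x)w^x\Big|\le(1-\varepsilon_0+\varepsilon_0|w|^2)^{n/2}\min\big\{K_k,\ Ce^{-cn\varepsilon_0(\arg w)^2}\big\}.$$
Let $V=L+\sqrt{n\varepsilon_0L}$, so that $V=o(n)$. The average of the minimum over $\arg w$ is at most $CK_kL/V$. Cauchy's formula on the circles $|w|^2=y\le1$ now yields
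$$P_\mu(x)^2\le CK_k^2(L/V)^2J(x),\qquad J(x)=\inf_{0<y\le1}y^{-x}(1-\varepsilon_0+\varepsilon_0y)^n\le1.\tag{12}$$

*Step 5: the reference law.* On the support of $\mu$,
$$0\le nq-n\varepsilon_0\le CL/t_k\le CV.$$
For $t=0$, the last inequality follows from $n\varepsilon_0(1-\varepsilon_0)t_k^2=v_kL$. By Bernstein's inequality, there is a constant $A$ such that all these binomial laws give mass at most $k^{-2}$ to the complement of $I=\{x:|x-n\varepsilon_0|\le AV\}$.

Let $Q_1$ be the law of $p$ under which $q(p)$ is uniform on $[\varepsilon_0,\varepsilon_0+2AV/n]$. Put
$$Q=\tfrac13\big(|\mu|/\|\mu\|+\langle0\rangle+Q_1\big).$$
We show that $P_Q(x)\ge cJ(x)/V$ on $I$.

If $x<n\varepsilon_0$, choose $y$ with $\varepsilon_0y/(1-\varepsilon_0+\varepsilon_0y)=x/n$, letting $y\to0$ if $x=0$. This gives
$$b_x(\varepsilon_0)\ge J(x)\,b_x(x/n)\ge cJ(x)/\sqrt{x+1}\ge cJ(x)/V.$$
If $x\ge n\varepsilon_0$, then
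$$(n+1)\int_{x/n}^{(x+AV)/n}b_x(q)\,dq=P\{\mathrm{Bin}(n+1,\tfrac xn)\le x\}-P\{\mathrm{Bin}(n+1,\tfrac{x+AV}n)\le x\}.$$
The first probability is at least $1/4$, because $x$ is a median of $\mathrm{Bin}(n,x/n)$ and $x/n\le1/2$. The second is $O(1/L)$ by Chebyshev's inequality. Hence $P_{Q_1}(x)\ge c/V$, as required.

Outside $I$, use $P_\mu^2/P_Q\le3\|\mu\|P_{|\mu|}$. With (12) and $|I|\le CV$, we obtain
$$\sum_x\frac{P_\mu(x)^2}{P_Q(x)}\le CL^2K_k^2+Ck^{-2}.$$
For large $k$, Lemma 1 applies with $\vartheta=k^{-2C_0\gamma}$. By (10),
$$r\ge\tfrac18\eta\,k^{u(z_\gamma)-2C_0\gamma}.$$
As $\gamma\downarrow0$, the points $z_\gamma$ trace a segment ending at $1$. By (F2), $u(z_\gamma)\to u(1)$ along some sequence. Hence $r\ge k^{u(1)-o(1)}$. ∎

### Proof of Theorem 3

Use the conformal coordinate $\xi=1/(tz)$. The set $D_t$ becomes $\{\operatorname{Re}\xi>1/2\}$, and $z=1$ becomes $\xi=1/t$. Define
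$$U(\xi)=\begin{cases}-\operatorname{Re}\xi+\rho\operatorname{Re}(1/\xi-\pi\cot\pi\xi),&0<\operatorname{Re}\xi\le1/2,\\ (\rho|\xi|^{-2}-1)/2,&\operatorname{Re}\xi\ge1/2.\end{cases}$$
On $\operatorname{Re}\xi=1/2$, the cotangent is purely imaginary and $\operatorname{Re}(1/\xi)=|\xi|^{-2}/2$, so the two expressions agree. In the strip, $U$ is bounded and harmonic, with boundary value zero on the imaginary axis. The right-hand side of (4) equals $-U(1/t)$.

For every $\rho$, we have $u\le U$. This holds for $\operatorname{Re}\xi>1/2$ by (2), on the dividing line by (F2), and in the strip by the maximum principle for bounded subharmonic functions.

The function $U$ is subharmonic on each side of the line. At $\xi=1/2+iy$, its derivatives in the direction of $\operatorname{Re}\xi$, from the right and from the left, are
$$-\frac\rho{2|\xi|^4}\qquad\text{and}\qquad-1+\rho\Big(\frac{\pi^2}{\cosh^2\pi y}-\frac{1/4-y^2}{|\xi|^4}\Big).$$
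The first minus the second is
$$1-\rho\Big(\frac{\pi^2}{\cosh^2\pi y}+\frac1{1/4+y^2}\Big).$$
The minimum of this jump is $1-\rho(\pi^2+4)$, attained at $y=0$.

Suppose that $\rho\le1/(\pi^2+4)$. Then the distributional Laplacian of $U$ is nonnegative. Moreover, $U\le0$ to the right of the line because $4\rho<1$, and hence also in the strip. So $U$ is admissible and $u=U$. This proves (4).

Suppose that $\rho>1/(\pi^2+4)$. The jump at $\xi=1/2$ is then negative, so the averages of $U$ over small circles about $1/2$ are less than $U(1/2)$. The sub-mean inequality gives $u(1/2)<U(1/2)$. By upper semicontinuity, $u<U$ at some points of the strip. By the strong maximum principle, $u<U$ throughout it. ∎

### Proof of Theorem 4

For $\Pi(p)=(1-p)^N$, the statistic $h_\Pi$ is the average of $\prod_{j\in S}(1-Y_j)$ over all $N$-subsets $S$. Let $X$ be the size of the intersection of two independent uniform $N$-subsets. By (5) at $\zeta=1$, we have $E_ph_\Pi^2\le E(1+\sigma^2)^X$, with equality at $p=0$. By (6), this maximum equals
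$$\sum_j\binom Nj^2\binom nj^{-1}\sigma^{2j}.$$
For $j\le N$, the $j$-th term lies between $(1-j/N)^{2j}(v_kL)^j/j!$ and $(v_kL)^j/j!$. Since $L=o(N)$, taking $j=\lfloor v_kL\rfloor$ shows that the sum is $k^{v+o(1)}$. The class $\mathcal G$ contains a law with mass $\eta$ at zero, and the mean of $h_\Pi$ lies in $[0,1]$. So the maximal variance of the estimator is $k^{v-1+o(1)}$. By Theorem 2, it follows that $\kappa(t,v)\ge(1-v)/2$.

Since $t\le2$, we have $D_t\supset D_2$, and therefore $\kappa(t,v)\ge\kappa(2,v)$. If $v>4/(\pi^2+4)$, Theorem 3 gives $\kappa(2,v)>(1-v)/2$.

For the optimality claim, define on $\mathbb C_+$
$$\chi_0(z)=\begin{cases}|z|^2/2,&|z|\le1,\\ \frac12+\ln|z|,&|z|\ge1,\end{cases}\qquad\chi_1(z)=\tfrac12+\ln20+2\ln\Big|\frac z{z+5}\Big|.$$
Here $\chi_0$ is subharmonic, $\chi_1$ is harmonic, and $\chi_1\ge\chi_0$ on $|z|=5$. Let $\chi=\max\{\chi_0,\chi_1\}$ for $|z|<5$, and $\chi=\chi_1$ elsewhere. Then $\chi$ is subharmonic, and $\chi\le\frac12+\ln20<7/2$.

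Also, $\chi_0\le|z|^2/2$ and $\chi_1\le\frac12+\ln(0.8|z|^2)\le|z|^2/2$. Hence $\chi\le|z|^2/2$, with equality at $z=1$. For $v\le1/7$, the function $v\chi-1/2$ is therefore admissible, which gives $\kappa(t,v)\le(1-v)/2$. ∎
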